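\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}_A}
\newcommand{\eps}{\varepsilon}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Exact Data-Rate Theorem for Multiplicative Noise\\ in Large, Randomly Sensed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a fully actuated linear system whose controller receives one linear measurement per step, multiplied by an unknown i.i.d.\ gain $Z$ with bounded density and finite variance. Let $R$ be the sum of the log-moduli of the unstable eigenvalues. Suppose that the measurement directions are independent standard Gaussian vectors, announced one step ahead. In the limit where the system matrix has norm at most $1+o(1)$, we show that the threshold for $R$ is exactly
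\[
C(Z)=\sup_{s\in\R} I\bigl(G;\,Z(G+s)\bigr),\qquad G\sim\cN(0,1).
\]
Below it, a randomized non-linear controller keeps the second moment bounded. Above it, the state escapes to infinity in probability under every controller. For $Z\sim\cN(1,\sigma^2)$ and $\sigma\to0$, the volume growth $e^{C(Z)}$ exceeds the second-moment limit of linear control by a factor tending to $1.887\ldots$

For arbitrary system matrices and sensors, and sufficiently smooth noise densities, we prove an impossibility bound on $R$ that does not depend on the dimension. For Gaussian gains it locates the threshold of every detectable time-invariant system to within an absolute additive constant.
\end{abstract}

\section{Introduction}

We consider the following system $\cS$ in $\R^d$, started from $X_0\sim\cN(0,I_d)$:
\begin{equation}\label{eq:system}
\begin{split}
X_{n+1}&=AX_n-U_n+W_n,\\
Y_n&=Z_n\cdot\ip{c_n}{X_n}.
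\end{split}
\end{equation}
Here $U_n$ is the control, $c_n$ is a known sensing direction, and $W_n$ is a disturbance, which may be zero. The gains $Z_n$ are independent copies of a random variable $Z$. The controller knows their law but never sees their values.

Ding, Peres, Ranade and Zhai~\cite{DPRZ} studied the case $d=1$, $W_n=0$. They proved that sufficiently smooth noise defeats every controller once the growth factor is large, and that non-linear control can do slightly better than linear control. They left open the computation of the control capacity, that is, of the largest growth that can be tolerated.

For a rate-limited link, this question is answered by the data-rate theorem. If $A$ has eigenvalues $a_1,\dots,a_d$, one compares
\[
R=R(A):=\sum_{i:\,|a_i|>1}\log|a_i|
\]
with a number that depends on the channel alone. Our main theorem identifies such a number for multiplicative noise, when the instability is spread over many slow modes and the sensor has no preferred direction. With $G\sim\cN(0,1)$ independent of $Z$, and $I$ denoting mutual information in nats, put
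\begin{equation}\label{eq:C}
C=C(Z):=\sup_{s\in\R}I\bigl(G;\,Z(G+s)\bigr).
\end{equation}

\begin{thm}\label{thm:intro1}
Let $Z$ have a bounded density and $\E|Z|^p<\infty$, where $p\ge2$. Let the $c_n$ be i.i.d.\ $\cN(0,I_d)$, with $c_{n+1}$ known when $U_n$ is chosen. For every $\delta>0$ there is an $\eps>0$, depending only on $\delta$, $p$ and the law of $Z$, such that the following hold for every $d$ and every $A$ with operator norm $\|A\|\le e^\eps$.
\begin{itemize}
\item[(i)] If $R(A)\le C(Z)-\delta$ and $\E|W_0|^p<\infty$, then a randomized controller achieves $\sup_n\E|X_n|^p<\infty$.
\item[(ii)] If $R(A)\ge C(Z)+\delta$, then $\Prob(|X_n|\le M)\to0$ for every controller and every $M<\infty$.
\end{itemize}
\end{thm}

For example, take $A=e^{R/d}I_d$. For all large $d$, the system can be stabilized if $R<C$ and cannot even be kept tight if $R>C$. The threshold is the same for tightness and for every moment that the noises possess. The matrix $A$ need not be diagonalizable.

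If $Z$ has mean $\mu$ and variance $\sigma^2$, linear controllers cannot bound the second moment when $R$ exceeds
\[
\Clin:=\tfrac12\log\bigl(1+\mu^2/\sigma^2\bigr)
\]
(Prop.~\ref{prop:linear}). For $Z\sim\cN(1,\sigma^2)$, Prop.~\ref{prop:small} shows that $e^{C-\Clin}\to1.887\ldots$ as $\sigma\to0$. So the advantage of non-linear control is substantial, and it survives when the noise is weak.

Some restriction on $A$ is needed for the threshold to be exactly $C$ (Remark~\ref{rem:laplace}). Our second result has no restriction on $A$ or on the sensor.

\begin{thm}\label{thm:intro2}
Let $Z\sim\cN(\mu,\sigma^2)$ with $\sigma>0$. Let $d$ and $A$ be arbitrary, and let $(c_n)$ be any deterministic sequence. If $R(A)>\Clin+6$, then $\Prob(|X_n|\le M)\to0$ for every controller and every $M<\infty$.
\end{thm}

Thm.~\ref{thm:any} extends this to a large class of smooth densities. For a constant sensor $c$ with $(A,c)$ detectable, linear control is known to succeed when $R<\Clin$~\cite{Elia}. Under Gaussian gains, therefore, the threshold over all controllers lies within $6$ nats of $\Clin$, whatever the dimension and the noise level.

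\subsection{Model motivation}
Unknown gains arise from fast fading and from timing jitter~\cite{DPRZ}. The condition $\|A\|\le e^\eps$ holds when a continuous-time plant is sampled quickly. Many modes then grow slowly and compete for a single sensor. Gaussian directions model a sensor that takes random linear sketches of the state, and they play the part that random codes play in channel coding.

Formula~\eqref{eq:C} has a direct interpretation. The variable $G$ is the controller's normalized uncertainty about the next measurement. The only way to shape the input of the channel is to move the state, and this adds the offset $s$.

\subsection{Proof approach}
If the conditional law of the state lies near a sphere and has no dominant direction, then its random projections are nearly Gaussian. One observation is then worth at most about $C$ nats, and a good offset collects about that much. The difficulty is that the conditional law depends on the controller and need not have this shape.

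For the converse, a genie imposes the shape. It keeps a ball around the state and passes to a smaller ball whenever one carries too much conditional mass. The information it gives away is proportional to the total logarithmic shrinkage of the radius. This shrinkage need only compensate for the norm of $A$, so it is $O(\eps)$ per step, while the volume grows at the much larger rate $R$.

For achievability we prove a dichotomy. Either the conditional law has the right shape, or a single one-bit probe reduces its radius by a fixed factor on average. The radius grows at rate at most $\eps$, so probes are rarely needed.

For Thm.~\ref{thm:intro2}, a different genie makes the conditional law log-concave. Its one-dimensional marginals then obey bounds that do not involve $d$.

\subsection{Related work}
Data-rate theorems are proved in~\cite{TM,NE} for digital links and in~\cite{SM} for noisy channels. Those results allow an encoder that sees the state, and~\eqref{eq:system} has none. Ranade and Sahai~\cite{RS} computed the control capacity when the random gain acts on the actuator. For vector systems over fading links, $\Clin$ is the second-moment threshold of linear control~\cite{Elia,Schenato}. Won~\cite{Won} studies a maximum a posteriori controller for the scalar system of~\cite{DPRZ}. For general observation laws, Li et al.~\cite{Li} show that a directed information rate of at least $R$ is necessary, and give a sufficient condition with a penalty for non-Gaussian posteriors. Their computable bounds concern additive noise.

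The idea of a genie that reveals the scale of the state comes from~\cite{DPRZ}, where it uses dyadic intervals. Our greedy decomposition into balls resembles the density-restoring partitions of~\cite{GPW}. Gaussian limits for random projections go back to~\cite{Sudakov,DF}, and Reeves and Pfister~\cite{RP} applied them to posteriors in non-adaptive compressed sensing. We also borrow Kaufman's energy argument~\cite{Kaufman}, the auxiliary variable of slice sampling~\cite{Neal}, and the zooming idea of quantized control~\cite{BL}.

\section{Problem statement}

The variable $X_0$ and the sequences $(Z_n)$, $(W_n)$, $(c_n)$ are mutually independent, and the $W_n$ are i.i.d. Throughout, $Z$ has a bounded density $f$ and finite variance. A controller chooses $U_n$ as a function of $Y_0,\dots,Y_n$, of $c_0,\dots,c_{n+1}$, and of an independent random seed. We call the sensor \emph{isotropic} if the $c_n$ are i.i.d.\ $\cN(0,I_d)$.

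\begin{defn}
The system $\cS$ is \textbf{$p$-th moment stabilizable} if some controller achieves $\sup_n\E|X_n|^p<\infty$. It \textbf{escapes} if $\Prob(|X_n|\le M)\to0$ for every controller and every $M<\infty$.
\end{defn}

Let $X^\circ_n$ be the trajectory under zero control. Then $X_n=X^\circ_n-S_n$, where $S_0=0$ and $S_{n+1}=AS_n+U_n$. Choosing the controls is thus the same as choosing each \emph{shift} $S_n$ from $Y_0,\dots,Y_{n-1}$, $c_0,\dots,c_n$ and the seed.

Let $\lambda(dy)=dy/|y|$ on $\R^*=\R\setminus\{0\}$. This measure is invariant under multiplication, and the $\lambda$-density of $Z$ is $g(z)=|z|f(z)$. Write $h$ for differential entropy, and $H(V)=h(V)-\E\log|V|$ for entropy relative to $\lambda$. Our assumptions make $H(Z)$ finite, and
\[
I\bigl(G;Z(G+s)\bigr)=H\bigl(Z(G+s)\bigr)-H(Z).
\]
Let $\nu$ be the probability measure with $\lambda$-density $\frac14e^{-|\log|y||}$. Then
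\begin{equation}\label{eq:HKL}
H(V)=\log4+\E\bigl|\log|V|\bigr|-\mathrm{KL}(V\,\|\,\nu).
\end{equation}
Taking $V=Z(G+s)/(1+|s|)$ shows that $C<\infty$. Also $C>0$, since $G$ and $ZG$ are dependent.

Let $E_u$ be the invariant subspace of $A$ belonging to the eigenvalues of modulus greater than $1$, and let $d_u=\dim E_u$.

\begin{lem}\label{lem:volume}
Suppose that the conditional law of $X_0$ given a $\sigma$-field $\cF$ has a density with respect to $\cN(0,I_d)$, and let $\Lambda$ be its value at $X_0$. If $n$, $m$, $\rho$ and $K$ are $\cF$-measurable, then
\[
\Prob\bigl(|A^nX_0-m|\le\rho,\ \Lambda\le K\mid\cF\bigr)\le K\rho^{d_u}e^{-nR}.
\]
\end{lem}
\begin{proof}
The set $\{x:|A^nx-m|\le\rho\}$ meets each translate of $E_u$ in a set of volume at most $(2\rho)^{d_u}e^{-nR}$. Its Gaussian measure is therefore at most $\rho^{d_u}e^{-nR}$.
\end{proof}

The next lemma is classical~\cite{Sudakov,DF}.

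\begin{lem}\label{lem:clt}
Let $\zeta_j$ be random vectors of any dimensions, with independent copies $\zeta_j'$. Suppose that $|\zeta_j|\to1$ and $\ip{\zeta_j}{\zeta_j'}\to0$ in probability. Let $c$ be an independent standard Gaussian vector of the same dimension as $\zeta_j$. Then the conditional law of $\ip{c}{\zeta_j}$ given $c$ converges weakly, in probability, to $\cN(0,1)$.
\end{lem}
\begin{proof}
The mean squared distance between the conditional characteristic function at $t$ and $e^{-t^2/2}$ is
$\E e^{-t^2|\zeta_j-\zeta_j'|^2/2}-2e^{-t^2/2}\,\E e^{-t^2|\zeta_j|^2/2}+e^{-t^2}$, which tends to $0$.
\end{proof}

We can evaluate $C$ when the noise is weak. Below, $\gamma_E$ is Euler's constant.

\begin{prop}\label{prop:small}
Let $Z=1+\sigma V$, where $V$ has mean $0$, variance $1$ and a bounded density. As $\sigma\to0$,
\[
C(Z)=\log\frac1\sigma+h(G)-h(V)+\frac{\gamma_E+\log2}{2}+o(1).
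\]
In particular, $e^{C-\Clin}\to\sqrt{2e^{\gamma_E}}=1.887\ldots$ when $V$ is Gaussian.
\end{prop}
\begin{proof}
We have $I(G;Z(G+s))=h(Z(G+s))-h(V)-\log\sigma-\E\log|G+s|$, and $-\E\log|G|=(\gamma_E+\log2)/2$.

For the lower bound take $s=0$ and use $h(ZG)\ge h(ZG\mid Z)=h(G)+\E\log|Z|$. Here $\E\log|Z|\to0$, because $\Prob(|Z|\le u)\le\min\{4\sigma^2,O(u/\sigma)\}$ for $u\le1/2$.

For the upper bound, the variance of $Z(G+s)$ gives $h(Z(G+s))\le h(G)+\frac12\log(1+\sigma^2+\sigma^2s^2)$. Now use $\E\log|G+s|\ge\E\log|G|$ when $|s|\le\sigma^{-1/2}$, and $\E\log|G+s|\ge\log|s|-O(1)$ otherwise.
\end{proof}

\section{Linear schemes}

We call a controller \emph{linear} if each $U_n$ is an affine function of the observations, with coefficients that may depend on the sensing directions. The following bound is the standard Riccati obstruction (compare~\cite{Elia,Schenato}), written for an arbitrary sensor.

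\begin{prop}\label{prop:linear}
If $R>\Clin$ and $\E|W_0|^2<\infty$, then $\E|X_n|^2\to\infty$ under every linear controller.
\end{prop}
\begin{proof}
Condition on $(c_n)$. Let $P_n$ be the error covariance of the best affine estimate of $X_n$ from $Y_0,\dots,Y_{n-1}$. Write $Y_n=\mu\ip{c_n}{X_n}+(Z_n-\mu)\ip{c_n}{X_n}$. The second term is uncorrelated with $X_n$ and with the earlier observations, and its variance is at least $\sigma^2c_n^TP_nc_n$. With $\vartheta=\mu^2/(\mu^2+\sigma^2)$ and $0/0=0$, this gives
\[
P_{n+1}\succeq A\Bigl(P_n-\vartheta\,\frac{P_nc_nc_n^TP_n}{c_n^TP_nc_n}\Bigr)A^T.
\]
The right side is monotone in $P_n$. So $P_n$ dominates the solution of the corresponding equality, started from the orthogonal projection onto $E_u$. The determinant of that solution on $E_u$ is multiplied at each step by at least $e^{2R}(1-\vartheta)=e^{2(R-\Clin)}>1$. Hence $\operatorname{tr}P_n\to\infty$, uniformly in $(c_n)$.
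\end{proof}

In the other direction, suppose that $c_n=c$, that $(A,c)$ is detectable, and that $R<\Clin$. Then there is a vector $L$ for which the recursion $X_{n+1}=(A-Z_nLc^T)X_n$ is exponentially stable in mean square. This is the transpose of the single-input theorem of Elia~\cite{Elia}; see also~\cite{Schenato}. We use it only for comparison with Thm.~\ref{thm:intro2}.

\begin{remark}\label{rem:laplace}
The bound on $\|A\|$ cannot be dropped from Thm.~\ref{thm:intro1}(ii). Take $d=1$, $A=a$, $W_n=0$, and $Z=1+\sigma V$ with $V$ a Laplace variable of variance $1$. The control $U_n=aY_n/c_n$ gives $X_{n+1}=-a\sigma V_nX_n$. Thus $X_n\to0$ almost surely if
\[
R<\log(1/\sigma)-\E\log|V|=\log(1/\sigma)+0.92\ldots
\]
By Prop.~\ref{prop:small}, $C=\log(1/\sigma)+0.70\ldots+o(1)$. So, for small $\sigma$, no single threshold on $R$ decides tightness for all systems.
\end{remark}

\section{Non-linear schemes}

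This section proves part (i) of Thm.~\ref{thm:intro1}, in the following form.

\begin{thm}\label{thm:ach}
Let $p\ge2$, $\E|Z|^p<\infty$ and $\delta\in(0,1)$. There is an $\eps>0$, depending only on $\delta$, $p$ and the law of $Z$, such that $\cS$ is $p$-th moment stabilizable whenever the sensor is isotropic, $\|A\|\le e^\eps$, $R\le C-11\delta$ and $\E|W_0|^p<\infty$.
\end{thm}

\subsection{Definitions}
The controller deliberately degrades its observations, so that all likelihoods are bounded above and below. It does this in two ways.

The \emph{coarse reading} of a number $y$ is the bit $\mathbf 1\{|y|\le1\}$, flipped with probability $1/4$. The coarse reading of $vZG$ equals $1$ with probability
\[
\psi(v)=\tfrac14+\tfrac12\Prob(v|ZG|\le1).
\]
This function is continuous and strictly decreasing on $[0,\infty)$.

For $L>0$, let $\chi$ be the quotient map from $\R^*$ onto the compact group $\Gamma=\R^*/\{e^{jL}:j\in\mathbb Z\}$. The \emph{fine reading} of $y$ is $\chi(y)\Xi$, where $\Xi$ is an independent element of $\Gamma$ with a continuous positive density. Densities and entropies on $\Gamma$ refer to its Haar probability measure. Let $H_0$ and $H_1$ be the entropies of the fine readings of $Z$ and of $Z(G+s)$. Then $H_1-H_0$ is the mutual information between $G$ and the second reading.

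Represent $\Gamma$ by $\{e^{-L/2}\le|y|<e^{L/2}\}$. As $L\to\infty$ and $\Xi\to1$, the fine reading of $y$ tends to $y$ in probability. Mutual information is lower semicontinuous under weak convergence, so we can fix $s\ne0$, $L$ and $\Xi$ with
\[
C-\delta\le H_1-H_0\le C.
\]
The density $g_\Gamma$ of the fine reading of $Z$ is continuous and positive. Fix $B\ge\log4$ with $|\log g_\Gamma|\le B$, and put $\gamma=\delta/(C+2B)$.

For a bounded random vector $\xi$, define its \emph{center} $m$ and \emph{radius} $\rho$ as the minimizer and the minimum of $x\mapsto(\E|\xi-x|^{2p})^{1/2p}$. If $\rho>0$, put $\zeta=(\xi-m)/\rho$, so that $\E|\zeta|^{2p}=1$. Given the law of $\xi$ and a fresh direction $c$, the controller chooses a shift $S$ and observes $Y=Z\ip{c}{\xi-S}$. It uses the following rule, with parameters $0<\eta'\le\eta$.
\begin{itemize}
\item[(a)] If $\E\bigl||\zeta|^{2p}-1\bigr|>\eta'$, take $S=m$ and keep the coarse reading of $Y/\rho$.
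\item[(b)] Otherwise, if $\E\ip{u}{\zeta}^2>\eta$ for some unit vector $u$, take $S=m+\rho u$ and keep the coarse reading of $Y/\rho$.
\item[(c)] Otherwise, take $S=m-\rho sc/|c|^2$ and keep the fine reading of $Y/\rho=Z(\ip{c}{\zeta}+s)$.
\end{itemize}
We denote the reading by $O$, and call steps of types (a) and (b) \emph{probes}.

In case (c), an independent copy $\zeta'$ satisfies $\E\ip{\zeta}{\zeta'}^2\le\eta$, so Lemma~\ref{lem:clt} applies as $\eta\to0$. The conditional density of $O$ given $c$ is the average of $g_\Gamma(o/\chi(t+s))$ over the conditional law of $t=\ip{c}{\zeta}$. This integrand is bounded, and continuous for $t\ne-s$. By dominated convergence we can fix $\eta\le1/(4p)$, independently of $d$, so that
\begin{equation}\label{eq:fine}
\text{in case (c), the conditional entropy of $O$ given $c$ is at least }H_1-\delta.
\end{equation}
In case (c) we also have $\frac12\le\E|\zeta|^2\le d\eta$. So this case occurs only if $d\ge2p$, and then $\E|c|^{-p}<\infty$.

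\subsection{A probe reduces the radius}

\begin{lem}\label{lem:probe}
Let $\rho^+$ be the radius of the conditional law of $\xi$ given $(c,O)$. There are $\eta'\in(0,\eta]$ and $\beta\in(0,1]$, independent of $d$ and of the law of $\xi$, such that $\E(\rho^+)^p\le e^{-\beta}\rho^p$ for a probe. In case (c), $\E(\rho^+)^p\le\rho^p$.
\end{lem}
\begin{proof}
For any vector $v$ determined by $(c,O)$,
\begin{equation}\label{eq:recenter}
(\rho^+/\rho)^{2p}\le\E\bigl[|\zeta-v|^{2p}\mid c,O\bigr].
\end{equation}
Taking $v=0$ and applying Jensen's inequality settles case (c).

In case (b) we move the center. For $|v|\le1$, Taylor's formula gives
\[
|\zeta-v|^{2p}\le|\zeta|^{2p}-2p|\zeta|^{2p-2}\ip{\zeta}{v}+K_p(1+|\zeta|^{2p})|v|^2,
\]
with $K_p$ depending only on $p$. Take $v=\theta\,(O-\psi(\sqrt2))\,u$ with $\theta\in(0,1)$. Since $\E[O\mid\zeta]=\psi(|\zeta-u|)$, we get $\E(\rho^+/\rho)^{2p}\le1-2p\theta J+2K_p\theta^2$, where
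\[
J=\E\Bigl[|\zeta|^{2p-2}\ip{\zeta}{u}\bigl(\psi(|\zeta-u|)-\psi(\sqrt2)\bigr)\Bigr].
\]
We claim that $J$ is bounded below by a positive constant once $\eta'$ is small. Take any sequence of instances of case (b) with $\eta'\to0$. The pairs $(|\zeta|,\ip{\zeta}{u})$ have bounded moments of order $2p$. Along a subsequence they converge in law to a pair $(1,t)$ with $\E t^2\ge\eta$. By uniform integrability,
\[
J\to\E\bigl[t\bigl(\psi(\sqrt{2-2t})-\psi(\sqrt2)\bigr)\bigr].
\]
The integrand is positive for $t\neq0$, which proves the claim. Fix such an $\eta'$. A small fixed $\theta$ and Jensen's inequality now settle case (b).

In case (a) we keep the center. Put $\alpha=\E\psi(|\zeta|)$ and $\alpha'=\E[|\zeta|^{2p}\psi(|\zeta|)]$. By~\eqref{eq:recenter} and Jensen's inequality,
\[
\E(\rho^+/\rho)^p\le\E\sqrt{\E[|\zeta|^{2p}\mid O]}=\sqrt{\alpha\alpha'}+\sqrt{(1-\alpha)(1-\alpha')}\le\sqrt{1-(\alpha-\alpha')^2}.
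\]
Moreover $\alpha-\alpha'=\E[(|\zeta|^{2p}-1)(\psi(1)-\psi(|\zeta|))]$, and this integrand is non-negative. Hence
\[
\alpha-\alpha'\ge\frac{\eta'}2\,\inf\bigl\{|\psi(v)-\psi(1)|:\ v\ge0,\ |v^{2p}-1|\ge\eta'/2\bigr\}>0.\qedhere
\]
\end{proof}

\subsection{Locating a bounded state}
Assume from now on that $\|A\|\le e^\eps$ with $\eps<1/4$, and that $R\le C-11\delta$. Call a random sequence $\xi=(\xi_0,\dots,\xi_N)$ \emph{admissible} if it is independent of the directions, the gains and the noise used in the readings, and if
\[
|\xi_0|\le1,\qquad|\xi_{n+1}-A\xi_n|\le e^{-N}\quad(n<N).
\]
At time $n$, apply the rule above to the conditional law of $\xi_n$ given $\cG_n=\sigma(c_i,O_i:i<n)$. Let $m_n$ and $\rho_n$ be the center and radius of this law. Put $r=e^{-\delta N/(2d)}$, and stop at
\[
\tau=N\wedge\min\{n:\rho_n\le r\}.
\]
Let $Q$ be the number of probes made before time $\tau$.

All readings have positive likelihood, so the rule is defined for every sequence of readings. Whatever the readings are,
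\begin{equation}\label{eq:crude}
|m_n|\le2e^{\eps N},\qquad\rho_n\le2e^{\eps N},
\end{equation}
because $|\xi_n|\le2e^{\eps N}$.

The next lemma says that the rule cannot run for long without probing often. We prove it in Section~\ref{sec:ratio}.

\begin{lem}\label{lem:lower}
There is a $\beta'>0$, depending only on $\delta$ and $B$, such that $\Prob(\tau=N,\ Q<\gamma N)\le4e^{-\beta'N}$ for all sufficiently large $N$ and every admissible $\xi$.
\end{lem}

Now fix $\eps<\min\{1/4,\ \beta\gamma/(2p),\ \beta'/p\}$. This choice does not depend on $d$ or $A$.

\begin{lem}\label{lem:block}
There is a $\kappa>0$ such that $\E|\xi_\tau-m_\tau|^p\le e^{-\kappa N}$ for all sufficiently large $N$ and every admissible $\xi$.
\end{lem}
\begin{proof}
For $n<\tau$ we have $\rho_{n+1}\le e^\eps\rho_n^++e^{-N}$. For large $N$ we also have $e^{-N}\le\eps r/2\le\eps\rho_n/2$. Lemma~\ref{lem:probe} and Minkowski's inequality then give
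\[
\E[\rho_{n+1}^p\mid\cG_n]\le\exp\bigl(2p\eps-\beta\,\mathbf 1\{\text{step $n$ is a probe}\}\bigr)\,\rho_n^p.
\]
By optional stopping, $\E[\rho_\tau^pe^{\beta Q-2p\eps\tau}]\le\rho_0^p\le1$. Split according to whether $\tau<N$, or $Q\ge\gamma N$, or neither. Using~\eqref{eq:crude} and Lemma~\ref{lem:lower} in the last case, we find
\[
\E|\xi_\tau-m_\tau|^p\le\E\rho_\tau^p\le r^p+e^{(2p\eps-\beta\gamma)N}+2^{p+2}e^{(p\eps-\beta')N}.
\]
All three terms decay exponentially in $N$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:ach}}
The controller works in stages. Each stage first estimates the size of the state and then applies Lemma~\ref{lem:block}. Put $\omega=\kappa/(2p)$, and fix an integer $k$ with $k\omega/2\ge p\eps+\kappa$. Below, $K$ denotes constants that do not depend on $N$, and $K_N$ denotes constants that may.

Consider one stage, and measure time from its start. Let $x$ be the state at that time, and let $X_j^\circ$ be the uncontrolled trajectory from $x$. Until the last paragraph, expectations are conditional on the controller's information at the start of the stage, excluding the current direction. That direction will have played no part in forming $x$.

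For $j<k$ use the shift $0$. Then set
\[
b=1+e^{\omega N}\max_{j<k}|Y_j|,\qquad\xi_n=X^\circ_{k+n}/b.
\]
Note that $\E b^p\le Ke^{\kappa N/2}(\E|x|^p+1)$. Define the event
\[
\mathcal E=\bigl\{|X_k^\circ|\le b,\ \text{and }|W_j|\le be^{-N}\text{ for }k\le j<k+N\bigr\}.
\]
Conditionally on $\mathcal E$ and on the information gathered before $c_k$, the sequence $\xi$ is admissible. Run the rule designed for this conditional law, multiplying all shifts by $b$ and dividing all observations by $b$. (If $\mathcal E$ has conditional probability zero, use the rule for $\xi=0$.) At time $k+\tau$ apply the shift $bm_\tau$. The next stage starts there, from the state $x'=b(\xi_\tau-m_\tau)$.

By Lemma~\ref{lem:block},
\[
\E[|x'|^p;\mathcal E]\le e^{-\kappa N}\E b^p\le Ke^{-\kappa N/2}(\E|x|^p+1).
\]
To treat the complement of $\mathcal E$, put $w=\sum_{j<k+N}|W_j|$. By~\eqref{eq:crude} we always have $|x'|\le e^{\eps N}(|X_k^\circ|+w+2b)$. There are three cases.
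\begin{itemize}
\item If $|X_k^\circ|\le b$ but $\mathcal E$ fails, then $b\le e^Nw$, and so $|x'|\le K_Nw$.
\item If $b<|X_k^\circ|\le2e^{\eps k}w$, then again $|x'|\le K_Nw$.
\item Otherwise $|X_k^\circ|>\max\{b,2e^{\eps k}w\}$, and so $|X_j^\circ|\ge\frac12e^{-\eps k}|X_k^\circ|$ for every $j<k$. It follows that $|x'|\le8e^{\eps(N+k)}|x|$, and that $|Y_j|/|X_j^\circ|\le2e^{\eps k-\omega N}$ for every $j<k$.
\end{itemize}
Given $x$ and the disturbances, the ratios $Y_j/|X_j^\circ|$ are independent copies of $ZG$. Since $\E|ZG|^{-1/2}<\infty$, the third case has conditional probability at most $Ke^{-k\omega N/2}$. By the choice of $k$, it contributes at most $Ke^{-\kappa N}\E|x|^p$. Altogether,
\begin{equation}\label{eq:stage}
\E|x'|^p\le Ke^{-\kappa N/2}\,\E|x|^p+K_N.
\end{equation}
At each intermediate time of the stage, the $p$-th moment of the state is at most $K_N(\E|x|^p+1)$. This follows from~\eqref{eq:crude} and the fact that $\E|c|^{-p}<\infty$ whenever case (c) occurs.

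Finally, let $u_n=\E[|X_n|^p;\text{ a stage starts at time }n]$, with $u_n=0$ for $n<0$. A stage lasts between $k$ and $k+N$ steps, so~\eqref{eq:stage} gives, for $n\ge1$,
\[
u_n\le\sum_{j=1}^{k+N}\bigl(Ke^{-\kappa N/2}u_{n-j}+K_N\bigr).
\]
Choose $N$ so large that $(k+N)Ke^{-\kappa N/2}\le1/2$. Then $(u_n)$ is bounded, and hence so is $\E|X_n|^p\le K_N\sum_{j=0}^{k+N}(u_{n-j}+1)$. \qed

\section{An impossibility result}

We first prove part (ii) of Thm.~\ref{thm:intro1}, and then the bound for arbitrary systems. In both proofs we condition on the disturbances and on the controller's seed. After this conditioning, $X_n$ is the difference between $A^nX_0$ and a function of $Y_0,\dots,Y_{n-1},c_0,\dots,c_n$.

\begin{thm}\label{thm:conv}
For every $\delta>0$ there is an $\eps>0$, depending only on $\delta$ and the law of $Z$, such that $\cS$ escapes whenever the sensor is isotropic, $\|A\|\le e^\eps$ and $R\ge C+4\delta$.
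\end{thm}

\subsection{Definitions}

\begin{defn}
A random vector $\zeta$ with $|\zeta|\le1$ is \textbf{$D$-spread} if $\Prob(|\zeta-x|\le r)\le2r^D$ for all $x$ and all $r>0$.
\end{defn}

No offset can extract much more than $C$ nats from a spread vector. The proof of this lemma is in Section~\ref{sec:ratio}.

\begin{lem}\label{lem:upper}
There are $D\ge2$ and $K_0<\infty$, depending only on $\delta$ and the law of $Z$, with the following property. Let $\zeta$ be $D$-spread, let $c$ be standard Gaussian, and let $\zeta,c,Z$ be independent. For any measurable function $s=s(c)$, put $Y=Z(\ip{c}{\zeta}+s)$. Let $\bar g$ be the conditional $\lambda$-density of $Y$ given $c$. Then
\[
\E[-\log\bar g(Y)]\le C+H(Z)+\delta,\qquad\E[(\log\bar g(Y))^2]\le K_0.
\]
\end{lem}

Fix this $D$, and let $\eps=\delta/(9D+1)$. Every eigenvalue has modulus at most $e^\eps$, so
\begin{equation}\label{eq:du}
\eps d_u\ge R,\qquad\text{and in particular }d_u\ge3D.
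\end{equation}
Fix a horizon $N$, and condition on the event $|X_0|\le e^{\eps N}$, whose probability tends to $1$.

The genie maintains a closed ball $B(m,\rho)$ that contains $\xi_n=A^nX_0$. Initially this is $B(0,e^{\eps N})$. The \emph{record} consists of the directions, observations and announcements so far. At each time $n<N$, before $c_n$ enters the record, the genie plays one or more \emph{rounds}.

In a round, let $\pi$ be the conditional law of $\xi_n$ given the record, and start with $E=B(m,\rho)$. Go once through a fixed list of all rational pairs $(x,r)$ with $0<r\le2^{-1/D}$. Whenever
\[
\pi\bigl(E\cap B(x,r\rho)\bigr)>r^D,
\]
declare this intersection a cell and remove it from $E$. The set left at the end is the \emph{remainder}. The genie announces which of these countably many sets contains $\xi_n$, and then proceeds as follows.
\begin{itemize}
\item If it announced a removed cell, it replaces its ball by the corresponding $B(x,r\rho)$. We call this a \emph{zoom} of ratio $r$. If the new radius is at most $e^{-\eps N}$, the whole process \emph{halts}. Otherwise a new round begins.
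\item If it announced the remainder $E$ and $\pi(E)<1/2$, a new round begins.
\item If it announced the remainder $E$ and $\pi(E)\ge1/2$, the rounds at time $n$ end. The pair $(c_n,Y_n)$ enters the record, and the ball becomes $B(Am,e^\eps\rho)$ for time $n+1$.
\end{itemize}

The number of zooms is bounded in terms of $N$, and a round with $\pi(E)<1/2$ produces a zoom with probability at least $1/2$. So there are almost surely finitely many rounds.

When the rounds at time $n$ end, $(\xi_n-m)/\rho$ is $D$-spread given the record. Indeed, the remainder meets each listed ball in a set of $\pi$-mass at most $r^D$, and conditioning on the remainder at most doubles this mass. Other balls with $r<2^{-1/D}$ are approximated from outside, and for $r\ge2^{-1/D}$ there is nothing to prove.

\subsection{Proof of Thm.~\ref{thm:conv}}
Let $\tau$ be the halting time, or $N$ if the process does not halt. Let $\rho$ be the final radius, and let $\cF$ be generated by the final record and $c_\tau$. Let $P_j$ be the conditional probability of the set announced in round $j$. Let $\bar g_n$ be the conditional $\lambda$-density of $Y_n$ given the preceding record and $c_n$. For large $N$, Bayes' rule bounds the quantity $\Lambda$ of Lemma~\ref{lem:volume} by
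\begin{equation}\label{eq:Lambda}
\Lambda\le2\prod_j\frac1{P_j}\ \prod_{n<\tau}\frac{g(Z_n)}{\bar g_n(Y_n)}.
\end{equation}

We first bound the cost of the announcements. Give round $j$ the weight $P_j^{-1/2}$ if the remainder is announced, and $P_j^{-1/2}r^{3D/2}$ if there is a zoom of ratio $r$. A cell of mass $P$ and ratio $r$ has $r^D\le\min\{P,1/2\}$, so $r^{3D/2}\le\sqrt P/2$. If the remainder has mass $e_0$, the conditional mean of the weight is therefore at most $\sqrt{e_0}+(1-e_0)/2\le1$. So the product of the weights has mean at most $1$. The product of all zoom ratios is $\rho e^{-\eps(N+\tau)}\ge\rho e^{-2\eps N}$. By Markov's inequality, with probability at least $1-e^{-\eps N/2}$,
\begin{equation}\label{eq:geniecost}
\prod_j\frac1{P_j}\le e^{(6D+1)\eps N}\rho^{-3D}.
\end{equation}

We next bound the information in the observations. Let $B(m_n,\rho_n)$ be the ball when the rounds at time $n$ end. Then $Y_n/\rho_n=Z_n(\ip{c_n}{\zeta_n}+s_n)$, where $\zeta_n=(\xi_n-m_n)/\rho_n$ is $D$-spread and $s_n$ is determined by the record and $c_n$. Since $\lambda$ is scale invariant, Lemma~\ref{lem:upper} applies to $-\log\bar g_n(Y_n)$, conditionally on the record before $c_n$. The martingale part of the sum of these terms has variance at most $K_0N$. Also, by the strong law, $\max_{j\le N}|\sum_{n<j}(\log g(Z_n)+H(Z))|=o(N)$ almost surely. Hence, with probability tending to $1$,
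\begin{equation}\label{eq:obscost}
\sum_{n<\tau}\log\frac{g(Z_n)}{\bar g_n(Y_n)}\le(C+2\delta)N.
\end{equation}

Combining \eqref{eq:Lambda}--\eqref{eq:obscost} and the definition of $\eps$, we obtain, with probability tending to $1$,
\[
\Lambda\le2e^{(C+3\delta)N}\bigl(\rho e^{\eps N}\bigr)^{-3D}.
\]
If the process halts, then $A^\tau X_0$ lies in an $\cF$-measurable ball of radius $\rho\le e^{-\eps N}$. By Lemma~\ref{lem:volume} and~\eqref{eq:du}, the probability of halting is at most
\[
o(1)+2e^{(C+3\delta)N}e^{-\eps d_uN}\sup_{\rho\le e^{-\eps N}}\bigl(\rho e^{\eps N}\bigr)^{d_u-3D}\le o(1)+2e^{(C+3\delta-R)N}.
\]
If it does not halt, then $\rho e^{\eps N}>1$, and $A^NX_0-X_N$ is $\cF$-measurable. By Lemma~\ref{lem:volume} again,
\[
\Prob(\text{no halt},\ |X_N|\le M)\le o(1)+2M^{d_u}e^{(C+3\delta-R)N}.
\]
Both bounds tend to $0$, since $R\ge C+4\delta$. \qed

\subsection{Arbitrary systems and sensors}

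\begin{thm}\label{thm:any}
Suppose that $f$ is continuously differentiable and that
\[
F:=\frac12\int_\R\bigl|(zf(z))'\bigr|\,dz<\infty.
\]
For every $d$, every $A$ and every deterministic sequence $(c_n)$, the system $\cS$ escapes if $R>\log(1+F)+5$.
\end{thm}

The hypothesis holds whenever $-\log f$ is a polynomial, as in~\cite[Thm.~1.1]{DPRZ}. For $Z\sim\cN(\mu,\sigma^2)$ we have $2F=\E|1-G^2-\mu G/\sigma|\le\sqrt{2+\mu^2/\sigma^2}$. Thus $\log(1+F)\le\Clin+1$, and Thm.~\ref{thm:intro2} follows.

\begin{proof}
Let $V_n$ be uniform on $(0,g(Z_n))$, and let $I_n$ be the connected component of $\{g>V_n\}$ that contains $Z_n$. The genie reveals $(V_n,I_n)$. The pair $(Z_n,V_n)$ is uniform under the graph of $g$, with respect to $\lambda(dz)\,dv$. So, given $(V_n,I_n)$, the law of $Z_n$ is $\lambda$ restricted to $I_n$, divided by $\ell_n=\lambda(I_n)$.

Each component of $\{g>v\}$ is a bounded interval in one half-line. By the coarea formula, the number of components has integral at most $F$ over $v>0$. Hence $\Prob(\ell_n\le u)\le Fu$, which gives
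\begin{equation}\label{eq:slice}
\E\log(1+1/\ell_n)\le\int_0^1\log(1+F/u)\,du\le\log(1+F)+1.
\end{equation}

Put $T_n=\ip{c_n}{X_n}$ and $\cF_n=\sigma(Y_i,V_i,I_i:i<n)$. We omit the times with $c_n^TA^n=0$, which carry no information about $X_0$. The likelihood of $T_n=t$ given $(Y_n,V_n,I_n)$ is proportional to the indicator of the interval $J_n=\{t:Y_n/t\in I_n\}$. Given $\cF_n$, the variable $T_n$ is an affine function of $X_0$. So the conditional law of $X_0$ is always a Gaussian restricted to a convex set. In particular the conditional law $\pi_n$ of $T_n$ is log-concave. For $\cF=\cF_N$, the quantity in Lemma~\ref{lem:volume} is
\[
\Lambda=\prod_{n<N}\frac1{\pi_n(J_n)}.
\]

A log-concave real random variable $T$ satisfies $\Prob(|T|>ut)\le\Prob(|T|>t)^{(u+1)/2}$ for $u\ge1$ and $t>0$~\cite{LS,Guedon}. If $b$ is the median of $|T|$, this yields
\[
\Prob(|T|>ub)\le2^{-(u+1)/2}\quad(u\ge1),\qquad\Prob(|T|\le ub)\le\frac{2u\log2}{1+u}\quad(u\le1).
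\]
Integrating against $du/u$ gives $\E|\log|T/b||\le1/\log2+2\log^22<2.5$. The second moment of $\log|T/b|$ is likewise bounded by an absolute constant.

Let $b_n$ be the median of $|T_n|$ under $\pi_n$, and let $\nu_n$ be the measure $\nu$ dilated by $b_n$. The interval $J_n$ contains $T_n$ and has $\lambda$-measure $\ell_n$. Therefore $\nu_n(J_n)\ge\frac14e^{-|\log|T_n/b_n||}(1-e^{-\ell_n})$, and
\[
0\le-\log\nu_n(J_n)\le\log4+\bigl|\log|T_n/b_n|\bigr|+\log(1+1/\ell_n).
\]
The middle term is $\cF_{n+1}$-measurable. By~\eqref{eq:slice}, its conditional mean given $\cF_n$ is at most $\log(1+F)+4.9$, and its second moment is bounded.

Finally, $\nu_n(J_n)/\pi_n(J_n)$ is the likelihood ratio of $(Y_n,V_n,I_n)$ under $T_n\sim\nu_n$ against $T_n\sim\pi_n$. So the product of these ratios over $n<N$ has mean at most $1$. By Markov's and Chebyshev's inequalities, $\log\Lambda\le(\log(1+F)+5)N$ with probability tending to $1$. Lemma~\ref{lem:volume} completes the proof.
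\end{proof}

\section{Bounding the likelihood ratio}\label{sec:ratio}

It remains to prove the two information estimates.

\subsection{Proof of Lemma~\ref{lem:lower}}
We show that a long run with few probes would yield more information than the trajectory contains.

\emph{Counting trajectories.} Decompose $\R^d$ into invariant subspaces according to the modulus of the eigenvalues. On the subspace with modulus $a$, we have $\|A^n\|\le K_A\max\{1,a\}^Ne^{\delta N/d}$ for $n\le N$, with $K_A$ depending on $A$ and $\delta$ only. Place a grid on each subspace, with mesh inversely proportional to this bound. For large $N$ this partitions the unit ball into at most
\[
K_A'(2N/r)^de^{(R+\delta)N}\le e^{(R+2\delta)N}
\]
cells, such that $|A^n(x-x')|\le r/(2N)$ for $n\le N$ whenever $x,x'$ share a cell.

Let $\xi'$ be drawn from the law of $\xi$ conditioned on the cell containing $\xi_0$, using fresh randomness. Since $2Ne^{(\eps-1)N}\le r/(2N)$ for large $N$,
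\begin{equation}\label{eq:close}
|\xi_n'-\xi_n|\le r/N\qquad(n\le N).
\end{equation}

Let $\ell_n(x)$ be the likelihood of the reading $O_n$ for the trajectory $x$, given $\cG_n$ and $c_n$. Let $\bar\ell_n$ be its average over the conditional law of $\xi$ given $\cG_n$. The logarithms of both lie in $[-B,B]$. The conditional law of $\xi$ given $\cG_\tau$ has density $\Lambda(x)=\prod_{n<\tau}\ell_n(x)/\bar\ell_n$ with respect to the law of $\xi$. Summing over the cells $\mathcal C$ of positive probability,
\[
\E\Lambda(\xi')=\E\sum_{\mathcal C}\frac{\Prob(\xi_0\in\mathcal C\mid\cG_\tau)^2}{\Prob(\xi_0\in\mathcal C)}\le e^{(R+2\delta)N}.
\]
So, outside an event of probability $e^{-\delta N}$,
\begin{equation}\label{eq:count}
\log\Lambda(\xi')\le(R+3\delta)N.
\end{equation}

\emph{Information gathered.} Let $\mathcal I$ be the set of steps $n<\tau$ of type (c). For such a step we have three estimates.

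First, \eqref{eq:fine} says that $\E[-\log\bar\ell_n\mid\cG_n]\ge H_1-\delta$.

Second, $\log\ell_n(\xi)=\log g_\Gamma(\chi(Z_n)\Xi_n)$, which has mean $-H_0$ given $\cG_n$, $\xi$ and $\xi'$.

Third, condition again on $\cG_n$, $\xi$ and $\xi'$. Put $t=\ip{c_n}{\xi_n-m_n}/\rho_n+s$, and define $t'$ in the same way from $\xi'$. Then $t$ is Gaussian with mean $s\ne0$. Hence $\Prob(|t|\le u)\to0$ as $u\to0$, uniformly in its variance. By~\eqref{eq:close} and $\rho_n>r$, the difference $t'-t$ is a centered Gaussian with variance at most $N^{-2}$. Thus $t'/t\to1$ in probability, uniformly in everything we have conditioned on. Since $\log g_\Gamma$ is bounded and uniformly continuous, the conditional mean of $|\log\ell_n(\xi')-\log\ell_n(\xi)|$ is at most $\delta$ for large $N$.

Apply the Azuma--Hoeffding inequality to each of the three sums over $\mathcal I$. Use the filtration $(\cG_n)$ for the first. For the other two, use the filtration generated by $\xi$, $\xi'$ and the past directions, gains and readings. Outside an event of probability $3e^{-\delta^2N/(32B^2)}$, we get
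\[
\sum_{n\in\mathcal I}\log\frac{\ell_n(\xi')}{\bar\ell_n}\ge|\mathcal I|\,(H_1-H_0)-5\delta N.
\]
Each probe contributes at least $-2B$ to $\log\Lambda(\xi')$. If $\tau=N$ and $Q<\gamma N$, it follows that
\[
\log\Lambda(\xi')\ge\bigl(H_1-H_0-\gamma(C+2B)-5\delta\bigr)N\ge(C-7\delta)N.
\]
This contradicts~\eqref{eq:count}, because $R\le C-11\delta$. So the lemma holds with $\beta'=\min\{\delta,\delta^2/(32B^2)\}$. \qed

\subsection{Proof of Lemma~\ref{lem:upper}}
Put $\theta=\ip{c}{\zeta}$, and let $\zeta'$ be an independent copy of $\zeta$.

\emph{The projection is nearly Gaussian.} We have $\Prob(|\zeta|\le1-t)\le2(1-t)^D$ for $t\in(0,1)$. For a unit vector $u$, the cap $\{z:|z|\le1,\ \ip{z}{u}\ge t\}$ lies in the ball $B(tu,\sqrt{1-t^2})$. Hence $\Prob(|\ip{\zeta}{\zeta'}|\ge t)\le4(1-t^2)^{D/2}$. So Lemma~\ref{lem:clt} applies to any sequence of $D$-spread vectors with $D\to\infty$. Use the quantile coupling conditionally on $c$, and note that $\E\theta^2\le1$. We obtain a standard Gaussian $G$, independent of $c$, with
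\begin{equation}\label{eq:couple}
\E|\theta-G|^{1/4}\to0\quad\text{as }D\to\infty,
\end{equation}
uniformly over $D$-spread laws.

\emph{The offset cannot make the signal very small.} For $D\ge2$ we have $\E|\zeta-\zeta'|^{-1}\le3$. If $\ip{c}{\zeta}$ and $\ip{c}{\zeta'}$ are both within $u$ of $-s(c)$, then they are within $2u$ of each other. By Jensen's inequality,
\[
\Prob(|\theta+s|\le u)^2\le\Prob\bigl(|\ip{c}{\zeta-\zeta'}|\le2u\bigr)\le\frac{4u}{\sqrt{2\pi}}\,\E|\zeta-\zeta'|^{-1}\le5u.
\]
So $\E|\theta+s|^{-1/4}$ is bounded by an absolute constant, as is $\E|G+s|^{-1/4}$.

The function $\Delta(t,t')=|\log|t/t'||+\mathbf 1\{tt'<0\}$ is a multiplication-invariant metric on $\R^*$. It satisfies $\Delta(t,t')\le17\bigl(|t-t'|/\min\{|t|,|t'|\}\bigr)^{1/16}$. The Cauchy--Schwarz inequality now gives, with an absolute constant $K_1$,
\begin{equation}\label{eq:Delta}
\E\,\Delta(\theta+s,G+s)^2\le K_1\bigl(\E|\theta-G|^{1/4}\bigr)^{1/2}.
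\end{equation}
This holds for any standard Gaussian $G$ independent of $c$.

\emph{The mean.} Let $\Theta$ be an independent variable with $\lambda$-density proportional to $e^{-K\Delta(\cdot,1)}$. As $K\to\infty$, we have $\Theta\to1$ in probability and $\E|\log|\Theta||\to0$. By~\eqref{eq:HKL} and the lower semicontinuity of relative entropy, we can fix $K$ with $H(\Theta Z)\le H(Z)+\delta/2$.

Let $\varphi_s$ be the $\lambda$-density of $\Theta Z(G+s)$ for a fixed real $s$. It is a mixture of dilates of the density of $\Theta$, so $\log\varphi_s$ is $K$-Lipschitz for $\Delta$. By data processing,
\[
H\bigl(\Theta Z(G+s)\bigr)=H(\Theta Z)+I\bigl(G;\Theta Z(G+s)\bigr)\le H(Z)+\delta/2+C.
\]
Multiplying by an independent variable does not decrease $H$. Using this and Gibbs' inequality,
\begin{align*}
\E[-\log\bar g(Y)]&=H(Y\mid c)\le H(\Theta Y\mid c)\le\E\bigl[-\log\varphi_s\bigl(\Theta Z(\theta+s)\bigr)\bigr]\\
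&\le H(Z)+\delta/2+C+K\,\E\Delta(\theta+s,G+s).
\end{align*}
By~\eqref{eq:couple} and~\eqref{eq:Delta}, the last term is at most $\delta/2$ once $D$ is large.

\emph{The second moment.} The ratios $\varphi_s(Y)/\bar g(Y)$ and $\bar g(Y)/g(Z)$ have mean at most $1$, so the positive parts of their logarithms have bounded second moments. It therefore suffices to bound the second moments of the positive parts of $\log g(Z)$ and $-\log\varphi_s(Y)$. For the first, use $\log g(Z)\le\log|Z|+\log\sup f$. For the second, let $(Z',G')$ be a fresh copy of $(Z,G)$, and let $\E'$ denote expectation over it. Jensen's inequality gives
\[
-\log\varphi_s(Y)\le K_2+K\,\E'\bigl[\Delta(Z,Z')+\Delta(\theta+s,G'+s)\bigr],
\]
where $K_2$ depends only on $K$. The right side has bounded second moment, by~\eqref{eq:Delta} and $\E\log^2|Z|<\infty$. \qed

\section{Conclusion}
For isotropically sensed systems with many slow modes, the multiplicative observation channel has the control capacity $\sup_sI(G;Z(G+s))$, and this one number governs both tightness and moment stability. For arbitrary systems, a smooth noise density imposes a bound on $R$ that is free of the dimension. Under Gaussian gains, that bound is sharp up to an additive constant.

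We have not computed the exact threshold for a fixed sensor. In particular we have not computed it for the scalar system of~\cite{DPRZ}, and Remark~\ref{rem:laplace} shows that it can differ from $C$ there. It would be interesting to know whether $C$ is also the threshold for a large time-invariant system with a generic fixed sensor. Our controller keeps track of an entire conditional law, and we do not know whether $C$ can be reached efficiently.

\end{document}
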